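# Self-concordance in Natural Exponential Families from a Single Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ayoub, Sentenac, Tan and Szepesvári gave an explicit self-concordance bound for natural exponential families with a subexponential base distribution. We give a short proof of their theorem, with smaller constants. The ratio of the third central moment to the variance is a slope of a convex function, and the theorem follows by comparing it with one earlier slope and one later chord. The same comparison recovers their subgaussian upper bound. It also shows that the worst-case growth at distance $\delta$ from the boundary is $(3+o(1))\,\delta^{-1}\log(1/\delta)$, which answers a question they left open.

## 1 Introduction

A natural exponential family (NEF) is self-concordant when the third central moment of each member is bounded by its variance times a *stretch factor*. Liu et al. [LAS+24, Theorem 7] proved that exponential tail bounds on the base distribution yield an explicit stretch factor, inverse quadratic in the distance to the ends of the parameter interval. This paper makes two contributions:

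1. We give a short, self-contained proof of that theorem, under the same hypotheses and with a smaller additive constant (Theorem 4).
2. We use the same inequality to find the exact worst-case growth of the stretch factor, including its leading constant (Theorem 5).

Inequalities of this kind were used by Bach [Bac10] for logistic regression. They were later applied to logistic and generalized linear bandits [FACF20, JLAS23]. For log-concave distributions, a comparison of third and second moments underlies the entropic barrier of Bubeck and Eldan [BE14]. Under tail assumptions alone, the only earlier proof we know is that of [LAS+24]. It bounds both tails of every tilted distribution, truncates the absolute third moment, and estimates five remainder integrals.

The proof below keeps the sign of the third moment. This allows convexity to replace the tilted tail bounds, the truncation and the remainder integrals. From [LAS+24] we retain the reductions by centering and reflection and a one-line lower bound on the variance, all reproved here. The log-convexity of Laplace transforms is classical [Bro86, Theorem 1.13]. Its use here was suggested by another known fact: if $M$ is a Laplace transform, so is $M\ddot M-\dot M^2$ (see Lindsay [Lin89] and Kokonendji and Seshadri [KS96]).

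Section 2 fixes notation. Section 3 contains the complete proof of Theorem 4 and treats subgaussian bases. Appendix A proves Theorem 5, and Appendix B deals with an alternative reading of the constants in [LAS+24].

## 2 Preliminaries

### 2.1 Notation

Dots denote derivatives, and $S^\circ$ is the interior of a set $S$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Throughout, $Q$ is a probability distribution on $\mathbb R$ and $X\sim Q$. Thus $\mathbb P$ and $\mathbb E$ always refer to the untilted distribution.

### 2.2 Single-parameter NEFs

Let $M(u)=\mathbb E e^{uX}$, $\psi=\log M$ and $\mathcal U_Q=\{u:M(u)<\infty\}$. The NEF with base $Q$ consists of the distributions
$$Q_u(dx)=\frac{e^{ux}}{M(u)}\,Q(dx),\qquad u\in\mathcal U_Q .$$
The only outside result we need is the following textbook fact [Bro86, Chapter 2].

**Proposition 1.** *On $\mathcal U_Q^\circ$, the function $M$ can be differentiated any number of times under the expectation. With $\mu=\dot\psi$, the mean, variance and third central moment of $Q_u$ are $\mu(u)$, $\dot\mu(u)$ and $\ddot\mu(u)$. In particular, the cumulant generating function $\psi$ is convex.*

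## 3 Self-concordance of NEFs

**Definition 1** (Stretch function [LAS+24])**.** Let $\mathcal U\subseteq\mathcal U_Q^\circ$. The family $(Q_u)_{u\in\mathcal U}$ is *self-concordant* with *stretch function* $\Gamma:\mathcal U\to[0,\infty)$ if $|\ddot\mu|\le\Gamma\dot\mu$ on $\mathcal U$.

If $Q$ is a point mass, then $\ddot\mu\equiv0$ and every nonnegative function is a stretch function. **From now on, $Q$ is not a point mass.** Then no $Q_u$ is one, so $\dot\mu>0$. The smallest stretch function is therefore $\Gamma_Q=|r|$, where
$$r(u)=\ddot\mu(u)/\dot\mu(u).$$

Translating $X$ adds a linear function to $\psi$ and leaves $r$ unchanged. Replacing $X$ by $-X$ replaces $r(u)$ by $-r(-u)$. So it suffices to consider centered $Q$ and $u\ge0$. In that case $M\ge1$ by Jensen's inequality, and $\mu(u)\ge\mu(0)=0$.

All our upper bounds come from the next lemma.

**Lemma 2** (From convexity to self-concordance)**.** *Let $Q$ be centered. Let $u\ge0$ and $s>0$ satisfy $[0,u+s]\subset\mathcal U_Q^\circ$. Put $m=\mu(u)$ and $W=\mathbb E[(X-m)^2e^{uX}]$. Then*
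$$-3m-\frac{\mathbb E X_-^3}{\mathbb E X^2}\;\le\; r(u)\;\le\;\frac1s\log\left(1+\frac{\mathbb E[X_+^2e^{(u+s)X}]}{W}\right).$$

*Proof.* Keep $u$ fixed, let $Z=X-m$, and define
$$\phi(v)=\log\mathbb E[Z^2e^{vZ}],\qquad v\in\mathcal U_Q^\circ .$$
Up to an additive constant, $\phi$ is the cumulant generating function of $Z$ under the probability measure $Z^2\,d\mathbb P/\mathbb EZ^2$. By Proposition 1 it is finite, smooth and convex, and
$$\dot\phi(u)=\frac{\mathbb E[Z^3e^{uX}]}{\mathbb E[Z^2e^{uX}]}=r(u).$$
Convexity now gives
$$\dot\phi(0)\le r(u)\le\frac{\phi(u+s)-\phi(u)}{s}.$$

For the left side, $\mathbb EX=0$ and $m\ge0$ give
$$\dot\phi(0)=\frac{\mathbb E(X-m)^3}{\mathbb E(X-m)^2}=-3m+\frac{\mathbb EX^3+2m^3}{\mathbb EX^2+m^2}\ge-3m-\frac{\mathbb EX_-^3}{\mathbb EX^2}.$$

For the right side, note that $Z^2e^{sZ}\le Z^2+X_+^2e^{sX}$. Indeed, if $Z\le0$ then $e^{sZ}\le1$, and otherwise $0<Z\le X$. Hence
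$$e^{\phi(u+s)-\phi(u)}=\frac{\mathbb E[Z^2e^{sZ}e^{uX}]}{W}\le1+\frac{\mathbb E[X_+^2e^{(u+s)X}]}{W}.\qquad\square$$

### 3.1 Subexponential base distributions

As in [LAS+24], write $Q\in\mathcal E_{\rm right}(c_1,C_1)\cap\mathcal E_{\rm left}(c_2,C_2)$ if the positive constants $c_i,C_i$ satisfy, for all $t\ge0$,
$$\mathbb P(X-\mathbb EX\ge t)\le C_1e^{-c_1t},\qquad\mathbb P(\mathbb EX-X\ge t)\le C_2e^{-c_2t}.$$
These assumptions enter through one integration by parts.

**Proposition 3.** *Suppose that $\mathbb P(Y\ge t)\le Ce^{-ct}$ for all $t\ge0$. Then, for $0\le v<c$ and integers $j\ge1$,*
$$\mathbb E[Y_+^je^{vY}]\le\frac{Cc\,j!}{(c-v)^{j+1}},\qquad\mathbb Ee^{vY}\le1+\frac{Cv}{c-v}.$$

*Proof.* Let $g(t)$ be $t^je^{vt}$ or $e^{vt}-1$. Since $g(0)=0$ and $\dot g\ge0$ on $[0,\infty)$,
$$\mathbb Eg(Y_+)=\int_0^\infty\dot g(t)\,\mathbb P(Y\ge t)\,dt\le C\int_0^\infty\dot g(t)e^{-ct}\,dt=Cc\int_0^\infty g(t)e^{-ct}\,dt .$$
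Evaluating the last integral gives both claims. $\square$

In particular, the tail assumptions imply $(-c_2,c_1)\subseteq\mathcal U_Q^\circ$.

Since $Q$ has mass on both sides of its mean, there are $0<a\le b$ and $\eta>0$ such that
$$\mathbb P(a\le\mathbb EX-X\le b)\ge\eta,\qquad\mathbb P(a\le X-\mathbb EX\le b)\ge\eta.\tag{1}$$
In the setting of Lemma 2, restricting the expectations to $\{-b\le X\le-a\}$ and using $m\ge0$ gives the variance bounds of [LAS+24]:
$$\mathbb EX^2\ge a^2\eta,\qquad W\ge a^2\eta\,e^{-ub}.\tag{2}$$

**Theorem 4.** *Let $Q\in\mathcal E_{\rm right}(c_1,C_1)\cap\mathcal E_{\rm left}(c_2,C_2)$, and let $a,b,\eta$ satisfy (1). Then $(Q_u)_{-c_2<u<c_1}$ is self-concordant with stretch function*
$$\Gamma(u)=\begin{cases}\dfrac32\left[\dfrac{2eC_1c_1}{(c_1-u)^2}+\dfrac{ub}{c_1-u}\right]+G(C_1,C_2,c_1,c_2),&0\le u<c_1,\\[3mm]\dfrac32\left[\dfrac{2eC_2c_2}{(c_2+u)^2}+\dfrac{|u|b}{c_2+u}\right]+G(C_2,C_1,c_2,c_1),&-c_2<u<0,\end{cases}$$
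*where*
$$G(C_1,C_2,c_1,c_2)=\frac1{a^2\eta}\left(\frac{9}{(eC_1c_1)^3}+\frac{6C_2}{c_2^3}\right).$$
*The first line needs only the first condition in (1), and the second line only the second.*

Theorem 7 of [LAS+24] has the same $\Gamma$, with $G$ replaced by the larger constant
$$G_Q(C_1,C_2,c_1,c_2)=\frac{3b}2+\frac1{a^2\eta}\left(\frac{204+6c_1^2b^2}{(eC_1c_1)^3}+\frac{(81+9c_1^2b^2)\,C_2}{c_2^3}\right).$$
It therefore follows from Theorem 4. That paper displays only the first condition in (1) and handles $u<0$ by reflection, which turns the first condition into the second. Appendix B shows that its bound also holds if the condition is left unreflected.

**Proof of Theorem 4.** Reflection exchanges the two tail assumptions, the two conditions in (1) and the two lines of $\Gamma$. We may thus assume that $\mathbb EX=0$ and $0\le u<c_1$. Put $\delta=c_1-u$ and $k=eC_1c_1$.

**Step 1: Bounding $-r$.** Since $M(u)\ge1$, Proposition 3 gives $m\le\mathbb E[X_+e^{uX}]\le C_1c_1/\delta^2$. Applied to $-X$, it gives $\mathbb EX_-^3\le6C_2/c_2^3$. By Lemma 2 and (2),
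$$-r(u)\le\frac{3C_1c_1}{\delta^2}+\frac{6C_2}{a^2\eta\,c_2^3}\le\Gamma(u).$$

**Step 2: Bounding $r$.** Take $s=2\delta/3$. Proposition 3 gives $\mathbb E[X_+^2e^{(u+s)X}]\le54C_1c_1/\delta^3$. For $z,t\ge0$ we have $1+z\le e^t(1+ze^{-t})$, and so $\log(1+z)\le t+ze^{-t}$. Lemma 2 therefore yields, for every $t\ge0$,
$$r(u)\le\frac3{2\delta}\log\left(1+\frac{54C_1c_1}{\delta^3W}\right)\le\frac{3t}{2\delta}+\frac{81C_1c_1e^{-t}}{\delta^4W}.\tag{3}$$
Choose $t=ub+2k/\delta$. By (2),
$$r(u)\le\frac32\left[\frac{2k}{\delta^2}+\frac{ub}{\delta}\right]+\frac{81}{e}\cdot\frac{(k/\delta)^4e^{-2k/\delta}}{a^2\eta\,k^3}.$$
Since $x^4e^{-2x}\le16e^{-4}$ for $x\ge0$ and $81\cdot16\,e^{-5}<9$, the right side is at most $\Gamma(u)$. $\square$

The second inequality in (3) serves only to match the form of the earlier bound, and the first is considerably stronger near the boundary. Liu et al. asked whether the order $\delta^{-2}$ can be improved, noting that the Laplace distribution has order $\delta^{-1}$. The next theorem, proved in Appendix A, gives the exact answer. The left endpoint is symmetric.

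**Theorem 5** (Exact worst-case growth)**.** *Every $Q\in\mathcal E_{\rm right}(c_1,C_1)\cap\mathcal E_{\rm left}(c_2,C_2)$ satisfies*
$$\limsup_{\delta\downarrow0}\frac{\delta\,\Gamma_Q(c_1-\delta)}{\log(1/\delta)}\le3 .$$
*Equality holds for some such $Q$ with $c_1=1$ and $\mathcal U_Q=(-\infty,1)$.*

### 3.2 Subgaussian base distributions

The subgaussian upper bound [LAS+24, Theorem 9] has a separate proof in that paper. Here it only requires a different chord.

**Corollary 6.** *If $\mathbb Ee^{v(X-\mathbb EX)}\le e^{\sigma^2v^2/2}$ for all $v\in\mathbb R$, then $\Gamma_Q(u)=O(|u|)$ as $|u|\to\infty$.*

*Proof.* Assume $\mathbb EX=0$ and $u\ge1$, and take $s=u$. Since $\psi$ is convex and nonnegative, $m\le\psi(2u)/u\le2\sigma^2u$. Since $x_+^2\le e^{ux}$, we have $\mathbb E[X_+^2e^{2uX}]\le M(3u)\le e^{9\sigma^2u^2/2}$. Lemma 2 and (2) give
$$-6\sigma^2u-\frac{\mathbb EX_-^3}{\mathbb EX^2}\le r(u)\le\frac1u\log\left(1+\frac{e^{ub+9\sigma^2u^2/2}}{a^2\eta}\right)=O(u).\qquad\square$$

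## 4 Conclusions and Future Work

The subexponential and subgaussian upper bounds of [LAS+24] both follow from the convexity of $v\mapsto\log\mathbb E[Z^2e^{vZ}]$, where $Z=X-\mu(u)$. In the subexponential case, this argument loses nothing to leading order in the worst case.

The extremal distribution in Appendix A has long gaps in its support. It would be useful to know which regularity conditions on the base remove the logarithm in Theorem 5.

## Appendix A. Proof of Theorem 5

**Upper bound.** Center $Q$ and fix $\varepsilon\in(0,1)$. Take $u=c_1-\delta$ and $s=(1-\varepsilon)\delta$, and let $\delta\downarrow0$. Proposition 3 gives
$$M(u+s)=O(\delta^{-1}),\qquad\mathbb E[X_+^2e^{(u+s)X}]=O(\delta^{-3}).$$
Since $\psi$ is convex and nonnegative, $m\le\psi(u+s)/s$. By (2), $W\ge a^2\eta e^{-c_1b}$. The two sides of Lemma 2 thus give
$$|r(u)|\le\frac{3\log(1/\delta)+O(1)}{(1-\varepsilon)\delta}.$$
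The limit superior is at most $3/(1-\varepsilon)$, and $\varepsilon$ was arbitrary.

**Equality.** Let $x_n=e^{n!}$ and $A=\bigcup_{n\ge1}[x_n,2x_n]$. Let $Q$ have density $Ce^{-y}$ on $A$ and zero elsewhere, where $C$ is the normalizing constant. Since $X>0$, we have $Q\in\mathcal E_{\rm right}(1,C)\cap\mathcal E_{\rm left}(1,e^{\mathbb EX})$. Since $A$ has infinite length, $\mathcal U_Q=(-\infty,1)$.

Fix $\alpha\in(2,3)$. Put $x=x_n$ and $\delta=\alpha x^{-1}\log x$, let $n\to\infty$, and consider
$$I_j=\int_Ay^je^{-\delta y}\,dy,\qquad j=0,1,2,3 .$$
The part of $A$ below $x$ contributes at most $(2x^{1/n})^{j+1}=x^{o(1)}$. The rest of $A$ contains $[x,2x]$ and is contained in $[x,\infty)$. Substitute $y=x+w/\delta$ there. Since $\delta x\to\infty$, dominated convergence shows that this part contributes
$$(1+o(1))\frac{x^je^{-\delta x}}{\delta}=(1+o(1))\frac{x^{j+1-\alpha}}{\alpha\log x}.$$
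Because $2<\alpha<3$, it follows that
$$I_0,I_1\le x^{o(1)},\qquad I_2=x^{3-\alpha+o(1)},\qquad I_3=(1+o(1))\,xI_2 .$$
Also $I_0\ge\int_e^{2e}e^{-\delta y}\,dy\ge1$ for large $n$, so $m=\mu(1-\delta)=I_1/I_0$ satisfies $0\le m\le x^{o(1)}$. Hence
$$r(1-\delta)=\frac{I_3-3mI_2+2m^3I_0}{I_2-m^2I_0}=(1+o(1))\,x=(\alpha+o(1))\frac{\log(1/\delta)}{\delta}.$$
The distribution $Q$ does not depend on $\alpha$, so letting $\alpha\uparrow3$ finishes the proof. $\square$

## Appendix B. The constants without reflection

We show that either condition in (1) alone gives both lines of the bound, provided $G_Q$ is used in place of $G$. Nothing above depends on this.

By Theorem 4 and reflection, only one case remains: $\mathbb EX=0$, $0\le u<c_1$ and $\mathbb P(a\le X\le b)\ge\eta$. We keep the notation of the proof of Theorem 4. Step 1 still applies because $\mathbb EX^2\ge a^2\eta$, and (3) does not use (1). With $T=C_2/(a^2\eta c_2^3)$, it suffices to prove
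$$r(u)\le\frac{3k}{\delta^2}+\frac{204}{a^2\eta k^3}+(81+9c_1^2b^2)\,T.\tag{4}$$
Note that $a\eta\le\mathbb EX_+=\mathbb EX_-\le C_1/c_1$.

**Case 1: $m\le a/2$ or $C_1\le1/2$.** If $m\le a/2$, restricting to $\{X\ge a\}$ gives $W\ge a^2\eta/4$. Otherwise $m>a/2$ and $C_1\le1/2$. Then $p=\mathbb P(X<0)$ satisfies $p\ge1/2\ge C_1\ge\max\{\eta,\,u\,\mathbb EX_-\}$. Jensen's inequality on $\{X<0\}$ gives
$$W\ge\frac{a^2}4\,p\,e^{-u\mathbb EX_-/p}\ge\frac{a^2\eta}{4e}.$$
In either situation, (3) with $t=2k/\delta$ gives $r(u)\le3k/\delta^2+36e/(a^2\eta k^3)$, as in Step 2. This implies (4).

**Case 2: $m>a/2$ and $C_1>1/2$.** Here $(X-m)^2\ge4mX_-\ge2aX_-$. Put $\beta=\mathbb EX_-^2/\mathbb EX_-$. Two applications of Jensen's inequality under $X_-\,d\mathbb P/\mathbb EX_-$ give
$$W\ge2a^2\eta\,e^{-u\beta},\qquad\beta^2\le\frac{\mathbb EX_-^3}{\mathbb EX_-}\le6aT\le6bT .$$
Take $t=u\beta+k/\delta$ in (3) and use $x^4e^{-x}\le256e^{-4}$ for $x\ge0$. This gives
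$$r(u)\le\frac{3k}{2\delta^2}+\frac{3u\beta}{2\delta}+\frac{70}{a^2\eta k^3}.$$
Since $u<c_1<k$,
$$\frac{u\beta}{\delta}\le\frac{c_1}2\left(\frac1{\delta^2}+\beta^2\right)\le\frac{k}{\delta^2}+3c_1bT .$$
Finally, $\tfrac92c_1b\le81+9c_1^2b^2$, so (4) follows. $\square$
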